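# Sharp Bounds for Price Fluctuation in the Parking Permit Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Parking Permit Problem, demands arrive online and must be covered by leases of $K$ types. Feldkord, Markarian and Meyer auf der Heide let the price of each type vary within a factor $f$, and found the deterministic competitive ratio to be $\Theta(fK)$. We determine the optimal ratio exactly, in the worst case over lease durations, with and without randomization, and with a separate factor $f_k$ for each type. The deterministic ratio is $f_1+\dots+f_K$. The randomized ratio against an oblivious adversary is $R_K$, where $R_1=f_1$ and $R_k=R_{k-1}/(1-e^{-R_{k-1}/f_k})$. For a common factor $f$, these values are $fK$ and $f(\ln K+\ln\ln K+o(1))$. We also consider prices that change by at most 1 per day and always respect economy of scale. Here we determine both ratios up to lower-order terms. If $\lambda$ is the duration of the longest lease divided by its lowest price, the deterministic ratio is asymptotic to $K+\lambda$, and the randomized ratio is of order $1+\log K+\lambda$.

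**Keywords:** Online algorithms · Leasing · Price fluctuation · Randomization · Parking permit problem

## 1 Introduction

A customer who leases a resource has to choose both the length of a contract and the moment to sign it. A long contract is wasted if demand stops, while a customer who waits for demand to materialize may find that the contract has become expensive.

Meyerson [9] captured the first difficulty in the Parking Permit Problem. A commuter needs a valid permit on every rainy day and can choose among $K$ types of permits (leases), without knowing the future weather. Feldkord, Markarian and Meyer auf der Heide [6] added the second difficulty by letting an adversary change the prices. With *arbitrary prices*, a lease of type $k$ and duration $l_k$ may cost anything in $[C_k,fC_k]$. With *progressive prices*, its price moves by at most 1 per day, and $C_k$ denotes the lowest value it takes. They obtained the deterministic ratios $\Theta(fK)$ and $\Theta(K+l_K/C_K)$, respectively, and left open how far randomization can reduce the effect of price changes.

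**Our Contribution.** We answer this question for both models, and we sharpen the deterministic bounds. For $r,f>0$ let
$$\varphi(r,f)=\frac{r}{1-e^{-r/f}},\qquad \varphi(0,f)=f .$$
For positive $f_1,\dots,f_K$, define $R_0=0$ and $R_k=\varphi(R_{k-1},f_k)$. Write $S_k$ for the value of $R_k$ when all factors are 1. Then $S_K=\ln K+\ln\ln K+o(1)$ [5, Lemma 10]. Optimal ratios below are worst cases over the lease durations, and randomized algorithms face an oblivious adversary.

- *Arbitrary prices (Sect. 3).* If type $k$ fluctuates within a known factor $f_k$, the optimal deterministic ratio is exactly $\sum_k f_k$, and the optimal randomized ratio is exactly $R_K$. In the model of [6], the ratios are $fK$ and $fS_K$, and our algorithms need to know neither $f$ nor the $C_k$. Thus randomization saves nothing of the factor $f$.
- *Progressive prices (Sect. 4).* Suppose that economy of scale holds on every day, as in [6], and that $l_K/C_K\le\lambda$ for a known $\lambda$. The optimal ratio lies between $Y$ and $Y+O(Y^{3/4})$, where $Y=K+\lambda$ for deterministic algorithms and $Y=\varphi(S_{K-1},1+\lambda)$ for randomized ones. Without knowledge of $\lambda$, we still obtain a randomized ratio of $O(1+\log K+\lambda)$.
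- *Full weather forecast (Sect. 5).* For progressive prices with known rainy days and fixed price ratios, a short argument improves the bound $O(1+l_K/C_1)$ of [6] to $O(1+l_K/C_K)$.

Our randomized algorithm divides its spending according to how well it has already covered the days on which new leases would run out. This allows each type to have its own factor at no loss. For progressive prices, we combine it with a cap on the lease duration that follows recent price dips.

## 2 Related Work and Background

**Related Work.** For fixed prices, Meyerson [9] proved that the deterministic and randomized ratios are $\Theta(K)$ and $\Theta(\log K)$. Leasing versions of infrastructure problems followed [1,10].

The closest work besides [6] is that of Coester and Turoczy [5], also for fixed prices. They showed that the deterministic ratio is exactly $K$, and that the randomized ratio lies between $S_K$ and $\ln K+\ln\ln K+O(1)$. They conjectured that $S_K$ is tight, which is the case $f_1=\dots=f_K=1$ of our Theorem 2.

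We use several earlier ideas. From [5] we take the lossless rounding (our Lemma 3) and the plan of proving lower bounds by nesting ski-rental instances. Offering a low price only at the start of a lease period is the idea behind the lower bound of [6]. Our upper bounds follow the online primal-dual method [3], and the exponential growth of our fractional purchases goes back to randomized ski rental [7].

Feldkord et al. [6, Corollary 1] also state transformations of fixed-price algorithms, which give the randomized bounds $O(f\log K)$ and $O((1+\lambda)\log K)$. The first needs some care, because freezing the prices of the first day, as described there, can lose a factor of order $f^2$. To see this, take $K=2$ and, after a sunny first day, multiply the price of the short lease by $f$ and divide that of the long one by $f$. Freezing the values $C_k$ loses only $f$, and together with [5] gives the deterministic bound $fK$, but it requires these values to be known. We do not use these transformations.

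Ski rental has been studied with a varying rental price by Bienkowski [2] and with a varying purchase price by Chawla et al. [4]. A version with several purchase options was studied by Lotker et al. [8]. In these problems, purchases do not expire.

**Background.** There are $K$ lease types with integer durations $l_1<\dots<l_K$. On day $t$ the algorithm learns the weather and the prices $p_k(t)>0$, and may then buy leases, even if the day is sunny. A lease of type $k$ bought on day $s$ covers the *window* $W=(k,s)$, which consists of the days $s,\dots,s+l_k-1$. Its price is $p(W)=p_k(s)$. Every rainy day must be covered. We do not assume the interval model. After the input ends, we regard the weather as sunny and the prices as constant. *Economy of scale* means that $p_k(t)/l_k$ is non-increasing in $k$ on every day $t$.

An algorithm is $c$-competitive if its expected cost is at most $c\cdot\mathcal C_{Opt}+\alpha$ on every input, for some constant $\alpha$. Our upper bounds have $\alpha=0$, and our lower bounds allow any $\alpha$.

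A *charge* is a vector $y\ge0$, indexed by days, that vanishes on sunny days. Write $y(W)=\sum_{\tau\in W}y_\tau$ and $|y|=\sum_\tau y_\tau$. Summing over the leases of an optimal solution gives
$$y(W)\le p(W)\ \text{ for all windows }W\quad\Longrightarrow\quad |y|\le \mathcal C_{Opt}. \tag{1}$$

The function $\varphi$ is continuous and increasing in $f$, and $\max\{r,f\}\le\varphi(r,f)\le r+f$. Multiplying all $f_k$ by a constant multiplies all $R_k$ by that constant.

## 3 Arbitrary Prices

Let $f_1,\dots,f_K\ge1$. We say that the prices have *profile* $(f_1,\dots,f_K)$ if
$$p_k(t)\le f_k\,p_k(s)\qquad\text{whenever } s\le t<s+l_k .$$
This restricts only increases within the duration of a lease. It holds in particular when $p_k(t)\in[C_k,f_kC_k]$ for all $t$. We prove the lower bound under the latter restriction, and the upper bound for all prices with the given profile.

**Theorem 1 (Lower Bound).** *For all $f_1,\dots,f_K\ge1$ and $\delta>0$, there are durations and prices $p_k(t)\in[C_k,f_kC_k]$ that respect economy of scale, such that no deterministic algorithm is $(\sum_kf_k-\delta)$-competitive and no randomized algorithm is $(R_K-\delta)$-competitive. The two claims may use different instances. Both hold even if all prices are known in advance.*

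We add one type at a time, in a form that will also serve in Sect. 4.

A *$k$-block* consists of durations $l_1<\dots<l_k$ and a finite sequence of days, with fixed prices for these types on each day. A *pattern* is a set of rainy days that avoids the first $l_k$ days of the block. Consequently, a lease of type at most $k$ bought before the block covers none of its rainy days. We use two notions of hardness.

- A block is *deterministically $r$-hard* if every deterministic algorithm has a pattern on which it buys at least one lease and pays at least $r\,\mathcal C_{Opt}$. In this case, let $v$ be the lowest price in the block.
- A block is *randomly $r$-hard* if there are a number $v>0$ and a distribution on patterns such that $\mathbb E[\mathcal C_{Opt}]\le v$, while every deterministic algorithm pays at least $rv$ in expectation.

Let $B$ be a hard $(k-1)$-block, let $n$ be a positive integer, and put $C=nv$. An *$(n,f)$-extension* of $B$ is a $k$-block that consists of a sunny *lead-in* of at least $l_k$ days, followed by an *active phase* of $n^2$ copies of $B$, and satisfies two conditions:

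(a) Type $k$ costs at least $C$ on every day, and at least $fC$ during the active phase.

(b) On some day of the lead-in, type $k$ costs exactly $C$, and a lease of type $k$ bought on that day covers the whole active phase.

For $k=1$ we use the same structure with any $C>0$ and an active phase of a single day. Such a block is $f$-hard in both senses. For deterministic hardness, make the active day rainy exactly if the algorithm has bought nothing. For random hardness, make it rainy with probability $1/f$. Every algorithm then pays at least $C$ in expectation, and the optimum pays $C/f$.

**Lemma 1.** *Let $B$ be $r$-hard with $r>0$, and let $f\ge1$ and $\delta>0$. For all sufficiently large $n$, every $(n,f)$-extension of $B$ is $(r+f-\delta)$-hard in the deterministic case, and $(\varphi(r,f)-\delta)$-hard in the random case. The threshold for $n$ does not change when $v$ and all prices of $B$ are scaled by a common factor.*

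*Proof.* Let $H$ be the cost of buying type 1 on every day of $B$. Suppose a deterministic algorithm enters a copy of $B$ without having bought type $k$. Given the history, it induces an algorithm for $B$ as follows: imitate it, and if it buys type $k$, finish the copy with leases of type 1 instead. These substitute leases cost at most $H$.

*Deterministic case.* If the algorithm buys type $k$ in the lead-in, we give no rain. Otherwise we present, in one copy after another, a hard pattern for the induced algorithm. We stop the rain once type $k$ is bought. By (b), $\mathcal C_{Opt}\le C$.

If type $k$ is never bought, the algorithm pays at least $n^2v\ge n\,\mathcal C_{Opt}$. Otherwise, let $X$ be its cost in the copies completed before that purchase. Then $\mathcal C_{Opt}\le X/r+H$. For large $n$, the algorithm therefore pays at least
$$X+fC\ \ge\ r\,\mathcal C_{Opt}+\Big(f-\frac{rH}{nv}\Big)C\ \ge\ \Big(r+f-\frac{rH}{nv}\Big)\mathcal C_{Opt}.$$

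*Random case.* Put $N=n^2$, $P=fC-H$ and $q=1-rv/P$. For large $n$ we have $0<q<1$. The first copy is *live* with probability $1/f$. Each later copy is live with probability $q$ if its predecessor is live, and is not live otherwise. Live copies receive independent hard patterns, and the other copies are sunny. At the start of each copy we tell the algorithm whether it is live, which can only help it.

Let $V_i$ be the least possible expected cost from copy $i$ onwards, given that this copy is live and type $k$ has not been bought. Put $V_{N+1}=0$. The induced algorithm pays at least $rv$ in expectation. If the actual algorithm buys type $k$ in this copy, it pays at least $P$ more than the induced one. If it does not, its expected later cost is at least $qV_{i+1}$. Hence
$$V_i\ge rv+\min\{P,\,qV_{i+1}\}.$$
Since $rv=P(1-q)$, backward induction gives $V_i\ge P(1-q^{N+1-i})$. Buying type $k$ in the lead-in costs at least $C\ge P/f$. So every algorithm pays at least $P(1-q^N)/f$ in expectation.

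Given that $T$ copies are live, the expected optimum is at most $\min\{vT,C\}=v\min\{T,n\}$. Therefore
$$\mathbb E[\mathcal C_{Opt}]\le\frac vf\sum_{i=1}^nq^{i-1}=\frac{P(1-q^n)}{fr}.$$
The quotient of the two bounds is $r(1-q^N)/(1-q^n)$. It tends to $\varphi(r,f)$, because $n(1-q)\to r/f$.

In both cases, the threshold for $n$ depends only on $r$, $f$, $\delta$ and $H/v$. □

*Proof of Theorem 1.* Start with a 1-block for the factor $f_1$, and apply Lemma 1 with $f_2,\dots,f_K$ in turn. In step $k$, set $C_k=C$. Type $k$ costs $C_k$ on the last day of the lead-in and $f_kC_k$ on all other days. During this lead-in, each type $j<k$ costs $f_jC_j$. Choose $l_k$ larger than the length of the active phase and, for $k>1$, so large that $f_kC_k/l_k<C_{k-1}/l_{k-1}$. Then (a), (b) and economy of scale hold. By continuity, we obtain $r$-hard $K$-blocks with $r$ arbitrarily close to $\sum_kf_k$ and to $R_K$, respectively.

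Now repeat the block $M$ times, and let $c<r$. A deterministic algorithm can be forced to pay $\mathcal C_{Alg}\ge\max\{r\,\mathcal C_{Opt},Mv\}$, so $\mathcal C_{Alg}-c\,\mathcal C_{Opt}\ge(1-c/r)Mv$. On independent random patterns, any randomized algorithm has $\mathbb E[\mathcal C_{Alg}-c\,\mathcal C_{Opt}]\ge(r-c)Mv$. Both differences are unbounded in $M$. □

We turn to the matching algorithms.

**Theorem 2 (Upper Bound).** *For all durations and all prices with a given profile $(f_1,\dots,f_K)$, there is a deterministic $(\sum_kf_k)$-competitive algorithm and a randomized $R_K$-competitive algorithm. They need to know the profile only up to a common factor. In particular, if $p_k(t)\in[C_k,fC_k]$, the ratios $fK$ and $fS_K$ are achieved without knowledge of $f$ or of the $C_k$.*

We state both algorithms in the generality needed for Sect. 4. A *rule* $\rho$ selects a type $\rho(\tau)$ on each day $\tau$, based on the prices seen so far. Its *offer* on that day is the window $(\rho(\tau),\tau)$. Let $\Gamma_\rho(W)$ be the largest total price of a family of pairwise disjoint offers made on days of $W$.

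If $W$ has type $k$ and $\rho=k$ throughout $W$, then all these offers contain the last day of $W$. In that case
$$\Gamma_\rho(W)=\max_{\tau\in W}p_k(\tau). \tag{2}$$

**Lemma 2.** *Given finitely many rules $\rho_i$ with weights $w_i>0$, there is a deterministic online algorithm that produces a charge $y$, pays at most $(\sum_iw_i)|y|$, and satisfies $w_i\,y(W)\le\Gamma_{\rho_i}(W)$ for all $i$ and all windows $W$.*

*Proof.* Keep one account for each rule, initially empty. On an uncovered rainy day $\tau$, credit $w_iy_\tau$ to every account $i$, where $y_\tau\ge0$ is the smallest value for which some account can pay for its rule's offer. Buy one such offer from its account. On all other days, $y_\tau=0$. The cost is at most the total credit.

Suppose $y(W)>0$, and let $\tau^*$ be the last day of $W$ with a positive charge. After the credit on that day, account $i$ holds at most the price of its current offer, by minimality of $y_{\tau^*}$. So $w_iy(W)$ is at most this price plus the payments from account $i$ on earlier days of $W$. Purchases occur only on uncovered days, and $\tau^*$ was uncovered. Hence the offers involved are pairwise disjoint. □

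The next lemma is the rounding of Coester and Turoczy [5, Lemma 8], stated for packings. We use it both in the algorithm and in its analysis.

**Lemma 3.** *Let finitely many windows $I$ have masses $x_I\ge0$, such that the total mass containing any day is at most 1. Suppose $x_I$ is revealed on the first day of $I$. Then one can choose online a random family of pairwise disjoint windows that includes each $I$ with probability $x_I$. A day contained in total mass 1 is covered with probability 1.*

*Proof.* On day $\tau$, let $d$ be 1 minus the mass of earlier windows containing $\tau$. By induction and disjointness, $\tau$ is uncovered with probability $d$. In that event, choose at most one window starting on $\tau$, taking $I$ with probability $x_I/d$. These probabilities sum to at most 1. □

**Lemma 4.** *Let $\kappa$ and $\beta$ be rules, let $w_0\ge0$ and $w_1,\dots,w_K>0$, and put $R_0=0$ and $R_k=\varphi(R_{k-1},w_k)$. There is a randomized online algorithm that produces a deterministic charge $y$ and has expected cost at most $(R_K+w_0)|y|$. For every window $W$:*

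1. *$w_k\,y(W)\le\max_{\tau\in W}p_k(\tau)$, provided $W$ has type $k$ and $\kappa\ge k$ throughout $W$;*
2. *$w_K\,y(W)\le\Gamma_\kappa(W)$;*
3. *$w_0\,y(W)\le\Gamma_\beta(W)$.*

*Proof.* A longer lease can stand in for a shorter one if we ignore its extra days. So the window $(k,\tau)$ is available at price $\bar p_k(\tau)=\min_{i\ge k}p_i(\tau)$. Note that $\bar p_j(\tau)\le p_k(\tau)$ for $j\le k$.

We construct a fractional solution, in which spending an amount $a$ on type $k$ on day $\tau$ adds mass $a/\bar p_k(\tau)$ to the window $(k,\tau)$. The *deficit* $D(t)$ is 1 minus the current mass containing day $t$. On day $\tau$, all windows of positive mass have already started, so $D(t)$ is non-decreasing in $t\ge\tau$.

**Algorithm.** On a rainy day $\tau$, increase $y_\tau$ continuously from 0 as long as $D(\tau)>0$. Put $l_0=0$, and let $u_k=D(\tau+l_k)$, evaluated at the current moment. Per unit of $y_\tau$, spend

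- $R_ku_k-R_{k-1}u_{k-1}$ on each type $k<\kappa(\tau)$;
- $R_K-R_{\kappa(\tau)-1}u_{\kappa(\tau)-1}$ on type $\kappa(\tau)$;
- an additional $w_0$ on type $\beta(\tau)$.

The rates are non-negative, because $0<u_0\le u_1\le\dots\le1$ and the $R_k$ increase. (Formally, taking positive parts of the rates gives a Lipschitz system with non-decreasing masses, and the positive parts then have no effect.) The rates sum to $R_K+w_0$, so $D(\tau)$ reaches 0 at a finite value of $y_\tau$. No deficit becomes negative, since $D(t)\ge D(\tau)$ for $t\ge\tau$. Lemma 3 now gives a feasible randomized algorithm with the claimed cost.

The three inequalities rest on the identity
$$\int_0^1\frac{dz}{R_k-R_{k-1}+R_{k-1}z}=\frac1{w_k}. \tag{3}$$
For $k=1$ it says that $R_1=w_1$. For $k>1$, the integral equals $\frac1{R_{k-1}}\ln\frac{R_k}{R_k-R_{k-1}}$, and we have $R_k-R_{k-1}=R_ke^{-R_{k-1}/w_k}$.

*Inequality 1.* Let $t$ be the last day of $W$. Split the mass containing $t$ into the mass $m$ of types at most $k$ and the mass $G$ of types above $k$. Both only grow, and $D(t)=1-G-m$.

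Consider a moment at which $y_\tau$ increases, with $\tau\in W$. A window that has already started and contains $\tau+l_k$ has type above $k$ and also contains $t$. Hence $u_k\ge1-G$. Let $j\le k$ be the smallest type with $\tau+l_j>t$. Then $\tau+l_{j-1}\le t$, so $u_{j-1}\le D(t)$.

All spending on the types $j,\dots,k$ increases $m$, at prices of at most $p_k(\tau)$. Since $k\le\kappa(\tau)$, the rates of these types telescope to at least
$$R_ku_k-R_{j-1}u_{j-1}\ \ge\ R_k(1-G)-R_{k-1}(1-G-m)\ =\ (R_k-R_{k-1})(1-G)+R_{k-1}m .$$

Fix one such moment, and let $g$ be the value of $1-G$ at that moment. Then $g>m$, because $D(t)\ge D(\tau)>0$. At all earlier moments in $W$ we have $1-G\ge g$. So up to the fixed moment, $z=m/g$ lies in $[0,1)$ and satisfies
$$\frac{dz}{dy_\tau}\ge\frac{R_k-R_{k-1}+R_{k-1}z}{p_k(\tau)} .$$
By (3), the charge accumulated in $W$ until then is at most $\max_{\tau\in W}p_k(\tau)/w_k$. The moment was arbitrary, so the inequality follows.

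*Inequality 2.* Fix any day $t$, put $z=1-D(t)$, and let $T$ be the set of days in $W$ whose $\kappa$-offer contains $t$. For $\tau\in T$, define $j$ as above, so that $j\le\kappa(\tau)$. Spending on the types $j,\dots,\kappa(\tau)$ increases $z$, at prices of at most $p_{\kappa(\tau)}(\tau)$. Its rate is at least
$$R_K-R_{j-1}u_{j-1}\ge R_K-R_{K-1}+R_{K-1}z .$$
Since $z$ never decreases and stays in $[0,1]$, identity (3) gives
$$\sum_{\tau\in T}\frac{w_Ky_\tau}{p_{\kappa(\tau)}(\tau)}\le1 .$$
Thus Lemma 3 applies to the $\kappa$-offers made in $W$, with masses $w_Ky_\tau/p_{\kappa(\tau)}(\tau)$. It yields a random disjoint family of expected total price $w_Ky(W)$. Every such family has price at most $\Gamma_\kappa(W)$.

*Inequality 3.* The $\beta$-offer of day $\tau$ receives mass at least $w_0y_\tau/p_{\beta(\tau)}(\tau)$ in the fractional solution. These masses therefore also satisfy the hypothesis of Lemma 3, and we conclude in the same way. □

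*Proof of Theorem 2.* Set $w_k=f_k$. Apply Lemma 2 to the $K$ constant rules, or apply Lemma 4 with $\kappa\equiv K$ and $w_0=0$. By (2) or by Inequality 1, each window $W$ of type $k$ satisfies
$$f_k\,y(W)\le\max_{\tau\in W}p_k(\tau)\le f_k\,p(W).$$
The ratios follow from (1). Scaling all weights by a common factor rescales $y$ and leaves the purchases unchanged. □

*Remark.* In both Lemma 2 and Lemma 4, the weight $w_K$ may be raised at the start of a day. The cost bound then holds with its final value, and the bounds for $W$ hold with its value on the first day of $W$. Indeed, raising $w_K$ changes only the credit rate of one account, or only the number $R_K$. The proofs for $W$ need just a lower bound on this quantity during $W$.

## 4 The Progressive Model

In this section, prices satisfy $|p_k(t+1)-p_k(t)|\le1$ and respect economy of scale on every day. Let $C_K$ be the lowest price of type $K$, and consider the inputs with $l_K/C_K\le\lambda$. Define
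$$Y_{\rm det}=K+\lambda,\qquad Y_{\rm rand}=\varphi(S_{K-1},1+\lambda)=\Theta(1+\log K+\lambda).$$
These are the ratios of Sect. 3 for the profile $(1,\dots,1,1+\lambda)$. Although many types may fluctuate strongly, we show that, up to lower-order terms, the adversary does best by moving only the price of the longest lease.

**Theorem 3 (Lower Bound).** *For every $K\ge1$ and all $\lambda,\delta>0$, there are progressive instances with $l_K/C_K\le\lambda$ on which no deterministic algorithm is $(Y_{\rm det}-\delta)$-competitive, and such instances on which no randomized algorithm is $(Y_{\rm rand}-\delta)$-competitive. This holds even if all prices are known in advance.*

*Proof.* Let $K\ge2$. The proof of Theorem 1, with all factors equal to 1, gives an $r$-hard $(K-1)$-block $B$ with constant prices, where $r$ is arbitrarily close to $K-1$ or to $S_{K-1}$, respectively. Fix $f\in[1,1+\lambda)$ close to $1+\lambda$, and fix $n$ according to Lemma 1. Let $A$ be the total length of $n^2$ copies of $B$.

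Scale $v$ and the prices of $B$ by a large factor. This makes $C=nv$ large and leaves $A$ unchanged. Put $l_K=\lfloor\lambda C\rfloor$, and form a block of $2l_K$ days whose last $A$ days are the active phase. Keep the prices of the shorter types constant, and set
$$p_K(t)=C+|t-l_K-1|\qquad(1\le t\le2l_K).$$

For a sufficiently large scaling factor, $l_K>A$, and the price in the active phase is at least $C+l_K-A\ge fC$. A lease bought on day $l_K+1$ costs $C$ and covers that phase. So the block is an $(n,f)$-extension. Economy of scale holds because $p_K(t)/l_K\le1+C/l_K$ stays bounded, while the price per day of type $K-1$ grows with the scaling. Prices move by at most 1 per day, also between consecutive blocks.

Lemma 1 and the repetition argument of Theorem 1 finish the proof. For $K=1$, use the same price curve with $A=1$. □

**Theorem 4 (Upper Bound).** *Consider progressive prices that respect economy of scale and satisfy $l_K/C_K\le\lambda$. For every $\varepsilon\in(0,1/3]$, there is a deterministic and a randomized algorithm with competitive ratio at most*
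$$(1+5\varepsilon)\,Y+3/\varepsilon^3,$$
*where $Y=Y_{\rm det}$ and $Y=Y_{\rm rand}$, respectively. The algorithms need not know $\lambda$. If $\lambda$ is known, the choice $\varepsilon=Y^{-1/4}/3$ gives the ratio $Y+O(Y^{3/4})$.*

*Proof.* Call a window $W$ of type $k$ *cheap* if $p(W)\le\varepsilon^2l_k$, *expensive* if $p(W)\ge l_k/\varepsilon$, and *moderate* otherwise. The class of a window is known on its first day. We define two rules.

- If day $\tau$ lies in no cheap window, let $\kappa(\tau)=K$. Otherwise, let $j(\tau)$ be the smallest type of a cheap window containing $\tau$, and put $h(\tau)=l_{j(\tau)}$. Then $\kappa(\tau)$ is the largest type of duration at most $h(\tau)/\varepsilon$. In particular, $\kappa(\tau)\ge j(\tau)$.
- Let $\beta(\tau)$ be the smallest type $i$ with $p_i(\tau)\le(1+1/\varepsilon)l_i$, or $K$ if there is none.

We use the weights
$$w_0=3/\varepsilon^3,\qquad w_1=\dots=w_{K-1}=1+5\varepsilon,\qquad w_K=(1+5\varepsilon)(1+\lambda).$$
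The deterministic algorithm is that of Lemma 2, with weight $w_0$ for $\beta$, weight $w_k$ for each constant rule $k<K$, and weight $w_K$ for $\kappa$. The randomized algorithm is that of Lemma 4. In both cases, the cost is at most $((1+5\varepsilon)Y+w_0)|y|$. By (1), it suffices to prove $y(W)\le p(W)$ for every window $W=(k,s)$.

*Expensive windows.* For all $\tau\in W$,
$$2l_k\le p_k(\tau)\le(1+\varepsilon)p(W).$$
If $\tau$ lies in a cheap window, then $p_{j(\tau)}(\tau)<2l_{j(\tau)}$, and economy of scale forces $k<j(\tau)\le\kappa(\tau)$. Otherwise $\kappa(\tau)=K$. So $\kappa\ge k$ throughout $W$, and if $k=K$, then $\kappa=K$ throughout $W$. By Lemma 2 with (2), or by Inequality 1, we get $w_ky(W)\le(1+\varepsilon)p(W)$. This suffices, since $w_k\ge1+\varepsilon$.

*Moderate windows.* On every day of $W$, type $k$ meets the condition in the definition of $\beta$. So the $\beta$-offers made in $W$ lie in $[s,s+2l_k)$ and cost at most $1+1/\varepsilon$ per day. Hence
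$$w_0\,y(W)\le\Gamma_\beta(W)\le2(1+1/\varepsilon)\,l_k\le\frac{2(1+\varepsilon)}{\varepsilon^3}\,p(W)\le w_0\,p(W).$$

*Cheap windows.* Economy of scale gives $p_k(s)/l_k\ge p_K(s)/l_K$, so $l_k\le\lambda\,p(W)$. Since $w_Ky(W)\le\Gamma_\kappa(W)$, it remains to prove
$$\Gamma_\kappa(W)\le(1+5\varepsilon)\,l_k. \tag{4}$$

Let $\tau\in W$. A cheap window of type $j(\tau)$ started fewer than $h(\tau)$ days before $\tau$. On its first day, every type $i\ge j(\tau)$ cost at most $\varepsilon^2l_i$, by economy of scale. Consequently
$$p_i(t)\le\varepsilon^2l_i+h(\tau)+(t-\tau)\qquad\text{for } i\ge j(\tau),\ t\ge\tau. \tag{5}$$
In particular, the $\kappa$-offer of day $\tau$ costs at most $(1+\varepsilon)h(\tau)$.

Take disjoint $\kappa$-offers made on days $\tau_1<\dots<\tau_n$ of $W$, and write $h_a=h(\tau_a)\le l_k$. If $n=1$, their price is at most $(1+\varepsilon)l_k$. So let $n\ge2$. For $a<n$, disjointness gives
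$$h_a\le l_{\kappa(\tau_a)}\le\tau_{a+1}-\tau_a<l_k .$$
The maximality of $\kappa(\tau_a)$ then implies $h_a<\varepsilon l_k$. Therefore the first $n-2$ offers together cost at most $(1+\varepsilon)(\tau_{n-1}-\tau_1)$, and offer $n-1$ costs at most $(1+\varepsilon)\varepsilon l_k$.

We claim that the last offer costs at most $(\tau_n-\tau_{n-1})+2\varepsilon l_k$. This is immediate if $h_n\le\varepsilon l_k$. Otherwise $h_n>h_{n-1}$, so $\kappa(\tau_n)\ge j(\tau_{n-1})$. Apply (5) with $i=\kappa(\tau_n)$, $\tau=\tau_{n-1}$ and $t=\tau_n$. It bounds the price by $\varepsilon h_n+h_{n-1}+(\tau_n-\tau_{n-1})$, which proves the claim.

Since $\tau_n-\tau_1<l_k$, the total price is at most $(1+4\varepsilon+\varepsilon^2)l_k$. This proves (4).

*Unknown $\lambda$.* On day $\tau$, replace $\lambda$ in $w_K$ by $\lambda_\tau=\max_{t\le\tau}l_K/p_K(t)$. This value is non-decreasing and at most $\lambda$. The analysis of the windows used $\lambda$ only through $l_k\le\lambda\,p_k(s)$, which also holds with $\lambda_s$. The remark at the end of Sect. 3 completes the proof. □

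## 5 Full Weather Forecast

Now suppose that all rainy days are known in advance, that prices are progressive, and that the ratio between the prices of any two types is constant over time. For deterministic algorithms, Feldkord et al. [6, Theorems 8 and 9] give a lower bound of $\Omega(l_K/C_K)$ and an upper bound of $O(1+l_K/C_1)$. We close this gap.

**Theorem 5 (Upper Bound).** *With a full weather forecast, progressive prices and fixed price ratios, there is a deterministic $(2+4l_K/C_K)$-competitive algorithm.*

*Proof.* Write $p_k(t)=c_k\gamma(t)$ with $c_k=p_k(1)$. Looking at type $K$, we see that $\gamma$ changes by at most $1/c_K$ per day and is always at least $C_K/c_K$. Thus
$$\gamma(t)\le(1+2l_K/C_K)\,\gamma(s)\qquad\text{whenever } |t-s|\le2l_K .$$

Divide time into phases of $l_K$ days. The algorithm covers the rainy days of each phase by leases starting in that phase, following a plan that is optimal for the fixed prices $c_k$.

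One feasible plan consists of the optimum's leases that meet the phase, where those that start earlier are postponed to its first day. The original purchase day of each of these leases is within $2l_K$ days of every day of the phase. So the algorithm pays at most $1+2l_K/C_K$ times what the optimum pays for them. Each lease meets at most two phases, and the bound follows. □

## 6 Concluding Remarks and Future Work

The table lists the optimal ratios for unknown rainy days, in the worst case over lease durations. Each entry remains valid if the prices are known in advance. The last row assumes economy of scale, and its $o(1)$ terms vanish as $K+\lambda\to\infty$.

| Prices | Deterministic | Randomized |
|---|---|---|
| Arbitrary, common factor $f$ | $fK$ | $fS_K$ |
| Arbitrary, known profile | $f_1+\dots+f_K$ | $R_K$ |
| Progressive, $l_K/C_K\le\lambda$ | $(1+o(1))(K+\lambda)$ | $(1+o(1))\,\varphi(S_{K-1},1+\lambda)$ |

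In both models, randomization makes the dependence on the number of lease types logarithmic, while the dependence on the price change stays linear.

Three questions remain. The first is the size of the lower-order term for progressive prices. The second is how closely a randomized algorithm can approach $R_K$ when the factors $f_k$ differ and are unknown. The third is whether the additive bound $O(1+\log K+\lambda)$ has an analogue for leasing problems with several resources.
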